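# Split Rank of Intersection Cuts from a Fixed Lattice-Free Set: Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey bounded the split rank of an intersection cut from below in terms of a lattice-free set, and asked whether this set determines the rank. We fix a rational lattice-free polytope, direct the columns at its vertices, and let the fractional point range over its rational interior points. The rank is not determined. Every finite sequence of positive integers occurs as the exact split ranks at equally spaced collinear points of a single lattice-free simplex of suitable dimension. For general polytopes, the rank on a box of fractional points can be prescribed by the vanishing of arbitrary rational polynomials. Our main result is that, in every sufficiently large fixed dimension, no algorithm decides whether a given lattice-free simplex has a fractional point whose cut has split rank one. Hence the best lower bound on the split rank that depends on the simplex alone is not computable.

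The usual way to compare an intersection cut (Balas [2]) with split cuts is to count the rounds of split cuts needed to imply it. This number is its *split rank*. The main general results about it are obtained by inspecting the lattice-free set that generates the cut. Dey [10] reads a lower bound from the positions of the integer points on its boundary. Basu, Cornuéjols and Margot [3] read from the same data whether the rank is finite. One may hope for a finer geometric invariant that gives the rank exactly, and Dey closes his note by asking whether the rank is a function of his *restricted lattice-free set* alone.

We study this question in the following model. Let $Q\subset\mathbb R^m$ be a full-dimensional rational polytope with no integer point in its interior. Let $V$ be the list of its vertices and let $f$ be a rational interior point. The set

$$x=f+\sum_{v\in V}(v-f)\,y_v,\qquad x\in\mathbb Z^m,\quad y\in\mathbb R^V_+ \tag{1}$$

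has the intersection cut

$$\sum_{v\in V}y_v\ge 1. \tag{2}$$

We denote its split rank by $\operatorname{rk}(Q,f)$. If $Q$ is a simplex, then $Q$ is the only restricted lattice-free set of this cut, whatever $f$ is.

An elementary example with two rows and facet-defining cuts already answers the question negatively (Proposition 10). This leaves two more substantial questions. How irregular can the dependence on $f$ be? And can one at least find the best lower bound that uses only $Q$? That bound is

$$\rho(Q):=\min\{\operatorname{rk}(Q,f): f\in\operatorname{int}(Q)\cap\mathbb Q^m\}.$$

For the first question, let $p_1,\dots,p_K$ be any rational polynomials with $p_K=0$. We construct a polytope $Q$ and a box of fractional points $f(t)$ with $\operatorname{rk}(Q,f(t))=\min\{k:p_k(t)=0\}$ (Theorem 13). For simplices, we show that the ranks at finitely many equally spaced collinear points can be prescribed freely (Corollary 14).

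For the second question, we show that the fractional points of rank one in a simplex can encode the solutions of any system of Diophantine equations (Theorem 15). It is therefore undecidable whether $\rho(Q)=1$, even for simplices of a fixed large dimension all of whose cuts have finite rank (Corollary 16). No computable refinement of Dey's bound can be best possible for every simplex. These constructions use many rows, and we do not claim that their cuts define facets.

Section 1 gives the definitions and reviews earlier results. Section 2 contains the constructions and proofs. Section 3 discusses their limits.

## 1 Split Rank: Definitions and Earlier Results

A *split* is a nonconstant affine function $\pi$ of $x$ with integer coefficients. It stands for the disjunction $(\pi\le0)\vee(\pi\ge1)$. For a polyhedron $M$, put
$$M_\pi:=\operatorname{conv}\big((M\cap\{\pi\le 0\})\cup(M\cap\{\pi\ge1\})\big).$$

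**Definition 1 (Split closure, split rank)** *Let $M^0$ be the linear relaxation of (1), and let $M^{k+1}:=\bigcap_\pi M^k_\pi$. The split rank of (2) is the least $k$ for which (2) is valid for $M^k$. It is infinite if there is no such $k$.*

The rank is at least 1, because $y=0$ violates (2). We use two facts from Cook, Kannan and Schrijver [7] and Andersen, Cornuéjols and Li [1].

- **(F1)** If $M$ is a rational polyhedron, then so is every $M_\pi$, and finitely many of the sets $M_\pi$ have the same intersection as all of them.
- **(F2)** We have $M^0_\pi=M^0$ unless $0<\pi(f)<1$. In that case $M^0_\pi$ is obtained from $M^0$ by adding the inequality $\sum_v\psi_\pi(v-f)y_v\ge1$, where $\psi_\pi$ is the gauge of $\{0\le\pi\le1\}-f$.

In our setting, the two results mentioned above read as follows. Neither conclusion involves $f$.

**Theorem 2 ([10])** *If $Q$ is a simplex with $l\ge1$ integer boundary points, no two on a common facet, then $\operatorname{rk}(Q,f)\ge\lceil\log_2l\rceil$.*

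**Theorem 3 ([3])** *The rank $\operatorname{rk}(Q,f)$ is finite if and only if every face of $\operatorname{conv}(Q\cap\mathbb Z^m)$ that lies in no facet of $Q$ admits a split that takes exactly the values $0$ and $1$ on the integer points of that face.*

Theorem 3 extends the examples of infinite rank in [7] and in Li and Richard [14], and the two-row classification of Dey and Louveaux [11]. Del Pia [8] treats finiteness for general polyhedra. Conforti *et al.* [6] study how the split rank varies over all relaxations of a fixed integral polyhedron. Bhardwaj and Narayanan [4] bound the split rank of pure integer polyhedra by a polynomial in the input length. Del Pia, Wagner and Weismantel [9] fix a planar lattice-free set and vary $f$, as we do, but they measure the strength of the first split closure.

Separating split cuts is NP-hard (Caprara and Letchford [5]). The split closure is nevertheless computable (Vielma [18]), so for a *given* $f$ one can decide whether $\operatorname{rk}(Q,f)=1$. Jeroslow [13] used Hilbert's tenth problem to prove that integer programming with quadratic constraints is undecidable. In our problem the input is a single bounded simplex, and the unbounded integers enter as coefficients of splits. We know of no earlier undecidability result for the split rank of intersection cuts.

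Several ideas below are borrowed. Encoding arithmetic in a geometric configuration is in the spirit of Mnëv's theorem [17]. Degree lower bounds on the cube are a standard tool of algebraic proof complexity; see, for example, [12]. The symmetrization step is due to Minsky and Papert [16].

## 2 Dependence of Split Rank on the Fractional Point

We regard each $M^k$ as a subset of $y$-space, and put $z:=1-\sum_vy_v$. Then $x=zf+\sum_vy_vv$, and (2) reads $z\le0$.

The columns of (1) positively span $\mathbb R^m$, so (1) is feasible. Since the data are rational, every $M^k$ has recession cone $\mathbb R^V_+$. It follows that $M^k$, $M^k\cap\{\pi\le0\}$ and $M^k\cap\{\pi\ge1\}$ are full-dimensional for every split $\pi$.

### 2.1 General Tools

We first check that redundant or repeated columns do not matter.

**Proposition 4** *The split rank of (2) is the same for every finite list $V$ of rational points with $\operatorname{conv}(V)=Q$.*

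**Proof:** Take two such lists, and write each point of the first as a convex combination of the second. This gives a linear map from the first relaxation into the second that preserves $x$ and $z$. By induction on $k$, it maps the $k$-th closure into the $k$-th closure. So the first rank is at most the second, and the argument is symmetric. □

For a function $G$ on $\mathbb R^m$, define the following affine function of $y$:
$$\langle G\rangle:=G(f)\,z+\sum_{v\in V}G(v)\,y_v.$$
If $G$ is affine, then $\langle G\rangle=G(x)$. The next three rules are immediate, and they do not require $Q$ to be lattice-free.

- **(R1)** If $\ell$ is affine, $G\le \ell$ on $V$ and $G(f)=\ell(f)$, then $\langle G\rangle\le\ell(x)$ on $M^0$.
- **(R2)** If $G\ge0$ on $V$, then $G(f)z\le\langle G\rangle$ on $M^0$.
- **(R3)** Let $L$ be affine and $a,b\ge0$. If $L\le a\pi$ and $L\le b(1-\pi)$ on $M^k$, then $L\le0$ on $M^{k+1}$.

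**Definition 5 (Tent, certificate)** *Let $\pi$ be a split with $\theta:=\pi(f)\in(0,1)$. We call $\theta$ the peak of $\pi$, and*
$$\tau_\pi:=\min\{(1-\theta)\pi,\ \theta(1-\pi)\}$$
*its tent. A certificate for $(Q,f)$ is a nonempty finite sum $G=\sum_\pi\mu_\pi\tau_\pi$, with all weights $\mu_\pi>0$, such that $G\ge0$ on $V$.*

A tent is concave, positive at $f$, and nonpositive at integer points. Also $\tau_{1-\pi}=\tau_\pi$.

**Proposition 6** *We have $\operatorname{rk}(Q,f)=1$ if and only if $(Q,f)$ has a certificate.*

**Proof:** By (R1) and (R3), $\langle\tau_\pi\rangle\le0$ on $M^1$. So by (R2) a certificate gives $z\le0$ on $M^1$.

Conversely, let (2) be valid for $M^1$. By (F1), (F2) and linear programming duality, there are finitely many $\lambda_\pi\ge0$ with $\sum\lambda_\pi\ge1$ and $\sum\lambda_\pi\psi_\pi(v-f)\le1$ for all $v\in V$. Since $\psi_\pi(v-f)=1-\tau_\pi(v)/\tau_\pi(f)$, the function $\sum\lambda_\pi\tau_\pi/\tau_\pi(f)$ is nonnegative on $V$. □

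A segment of $Q$ centred at an integer point imposes one linear equation on every certificate and restricts its peaks.

**Proposition 7** *Let $G$ be a certificate, let $p\in\mathbb Z^m$, and suppose that $p+w$ and $p-w$ belong to $V$, where $w=0$ is allowed. Then every split $\pi$ occurring in $G$ satisfies*
$$\pi(p)\in\{0,1\},\qquad|\pi(p+w)-\pi(p)|\le|\pi(f)-\pi(p)|.$$
*Moreover, the derivative of $G$ at $p$ in direction $w$ is zero.*

**Proof:** We have $0\le G(p+w)+G(p-w)\le2G(p)\le0$. The last two inequalities hold for each tent separately, so they are tight for each tent. Thus every tent vanishes at $p$ and is affine on the segment $[p-w,p+w]$. This gives the two conditions on $\pi$. Finally, $G$ vanishes at both ends of the segment, and hence on all of it. □

Our examples are built as polytopes and then turned into simplices.

**Definition 8 (Lifted simplex)** *Choose an affine basis $V^\circ\subseteq V$ and a positive integer $N$. In $\mathbb R^m\times\mathbb R^{V\setminus V^\circ}$, put $\hat v:=(v,0)$ for $v\in V^\circ$ and $\hat v:=(v,Ne_v)$ for $v\notin V^\circ$. Let $Q_N:=\operatorname{conv}\{\hat v:v\in V\}$.*

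The set $Q_N$ is a full-dimensional simplex of dimension $|V|-1$. Its interior projects onto the interior of $Q$, so it is lattice-free. We call the additional coordinates $x'$.

**Proposition 9** *Let $\phi$ be a positive rational vector with $\sum_v\phi_v=1$, and put $f=\sum_v\phi_vv$ and $f_N=\sum_v\phi_v\hat v$. Then $\operatorname{rk}(Q_N,f_N)\le\operatorname{rk}(Q,f)$. If the right side is finite, equality holds for all sufficiently large $N$.*

**Proof:** The lifted problem has the same variables $y$ and the same rows for $x$, together with new rows for $x'$. So its closures satisfy $M^k_N\subseteq M^k$, which proves the inequality.

We claim that every interior point of $M^k$ lies in $M^k_N$ for all large $N$. This implies the equality, because if $M^k$ has a point with $z>0$, then it has an interior point with $z>0$.

The claim is clear for $k=0$. Assume it for $k$, and let $y\in\operatorname{int}M^{k+1}$. Apply the claim to the vertices of a small simplex around $y$. This gives $\delta>0$ such that the closed ball of radius $\delta$ about $y$ lies in $M^k_N$ for all large $N$. Hence $y$ survives every split whose gradient in $y$-space has norm at least $1/\delta$.

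The affine map $y\mapsto(x,x'/N)$ is surjective and does not depend on $N$. So the gradient of a split with linear part $a^Tx+a'^Tx'$ has norm at least $c\|(a,Na')\|$, with $c>0$ independent of $N$. For large $N$, the remaining splits therefore have $a'=0$ and bounded $a$. Only finitely many of them satisfy $0<\pi<1$ at $y$, and they do not depend on $N$.

Fix such a split. Both of its sides in $M^k$ are full-dimensional. The convex hull of their interiors is an open convex set with closure $M^k_\pi$, so it contains $y$. Thus $y$ is a convex combination of two interior points of $M^k$, one on each side. Both lie in $M^k_N$ for large $N$, and so $y$ survives this split too. □

### 2.2 Two Rows

The lower estimate in the next proposition is a quantitative form of the argument of [7]; see also [6].

**Proposition 10** *Let $k\ge1$, $\varepsilon=2^{-k}$, and*
$$Q=\{x\in\mathbb R^2:\ x_2\ge0,\ x_1+x_2\le2,\ x_1\ge\varepsilon(x_2-1)\}.$$
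*This is a maximal lattice-free triangle, and (2) is facet-defining for every $f$. Its split rank is $2$ at $f=(\frac{\varepsilon}{1+\varepsilon},1)$ and at least $k$ at $f=(\frac23,\frac23)$.*

**Proof:** An interior integer point would have $x_2=1$ and $0<x_1<1$, so there is none. The affinely independent points $(1,0)$, $(1,1)$, $(0,1)$ lie in the relative interiors of the three edges. This gives maximality and the facet property, and Theorem 2 gives rank at least 2.

At the first point, $G=\min\{x_1/\varepsilon,1-x_1\}$ is a positive multiple of the tent of $x_1$. The function $G+1-x_2$ is nonnegative on $Q$. So (R2) gives $G(f)z\le1-x_2$ on $M^1$. It also gives $z\le x_2$ on $M^0$. By (R3), $z\le0$ on $M^2$.

At the second point, use $(x,\zeta)$ as coordinates, where $\zeta=z+\frac32\varepsilon$. Let $\Delta$ be the triangle with vertices $(0,0),(2,0),(0,2)$. These three vertices are feasible for (1) with $\zeta=0$, so $\Delta\times\{0\}$ lies in every closure.

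Suppose that $(f,H)\in M^j$. Then $(q,\frac34H)\in M^j$ for each $q\in\{(\frac12,\frac12),(1,\frac12),(\frac12,1)\}$. Every split takes an integer value at one of these three points. For each of them, $f=\frac23q+\frac13q'$ with $q'\in\Delta$. Hence $(f,H/2)\in M^{j+1}$. We start from $y=0$, where $H>1$. After $k-1$ rounds we obtain a point with $z>2^{1-k}-\frac32\varepsilon>0$. □

### 2.3 Prescribing the Split Rank

We need a lower bound that is sensitive to $f$. As in [10], we follow the tight integer points through a derivation. The conclusion is that the hyperplanes through these points, normalized at $f$, must vary as polynomials of low degree.

The *degree* of a function on a cube is the degree of its multilinear representation. The zero function has degree $-\infty$.

**Proposition 11** *Suppose that each $s\in\{0,1\}^m$ is a convex combination, with positive multipliers, of the points in a sublist $V_s$ of $V$. If $\operatorname{rk}(Q,f)\le r$, then there are functions $c_1,\dots,c_m$ on $\{0,1\}^m$ with the following properties.*

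1. *For each $s$, the function $\ell_s(x):=\sum_jc_j(s)(x_j-s_j)$ equals $1$ at $f$ and vanishes on $V_s$.*
2. *The restrictions of $c_j$ to $s_j=0$ and to $s_j=1$ have degree at most $r-1$.*

**Proof:** Let $y^s$ be the vector of multipliers for $s$. It solves (1) with $x=s$ and $z=0$. Let $Y_s$ be the subspace of all $y$ supported on $V_s$. We prove the following statement by induction on $k$.

*Claim.* Let $C$ be a subcube. Let $L\le0$ be valid for $M^k$ and tight at $y^s$ for all $s\in C$. Then there are functions $c_j$ on $C$ such that:

- for every $s\in C$, we have $L=\sum_jc_j(s)(x_j-s_j)$ on $Y_s$;
- if coordinate $j$ is fixed in $C$, then $c_j$ has degree at most $k$;
- if $j$ is free in $C$, then $c_j$ has degree at most $k-1$ once $s_j$ is fixed.

For $k=0$, we have $L=-\lambda_0-\sum_v\lambda_vy_v$ with $\lambda\ge0$. Tightness at $y^s$ gives $L=0$ on $Y_s$, so we take all $c_j=0$.

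Now let $L\le0$ be valid for $M^{k+1}$. By (F1) and Farkas' lemma, it is a finite sum of inequalities, each valid for some $M^k_\pi$. Each summand is tight at the feasible points $y^s$, $s\in C$. So we may assume that $L\le0$ is valid for a single $M^k_\pi$.

Both sides of the split are nonempty. By Farkas' lemma there are $a,b\ge0$ such that
$$L-a\pi\le0\quad\text{and}\quad L-b(1-\pi)\le0\quad\text{on }M^k.$$
If $ab=0$, the induction hypothesis applies to $L$ itself. Otherwise, evaluating at $y^s$ gives $\pi(s)\in\{0,1\}$ for all $s\in C$. So on $C$ the function $\pi$ is constant, or it equals $s_i$ or $1-s_i$ for a free coordinate $i$.

Let $C_0$ and $C_1$ be the subcubes on which $\pi=0$ and $\pi=1$; one may be empty. Apply the induction hypothesis to $L-a\pi$ on $C_0$. For $s\in C_0$ we have $\pi(x)=\sum_j\pi_j(x_j-s_j)$, and $\pi_j\ne0$ only for coordinates fixed in $C_0$. Adding the constants $a\pi_j$ therefore represents $L$ on $C_0$ with the same degree bounds. The same works on $C_1$.

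If one of the two subcubes is empty, we are done. Otherwise, combine the two representations with the multipliers $s_i$ and $1-s_i$. Degrees increase by at most one, and the two restrictions of $c_i$ have degree at most $k$. This proves the claim.

Apply the claim to $L=z$ and the whole cube. Evaluating at $y=0$ and at $y=e_v$ for $v\in V_s$ gives property 1. □

**Example 12** *Let $Q=\{x:\sum_j|x_j-\frac12|\le\frac m2\}$. At the centre, $\sum_j\min\{x_j,1-x_j\}$ is a certificate, so the rank is $1$. Now suppose that no $f_j$ equals $\frac12$. Each $s$ is the barycentre of a facet, so property 1 forces $c_j(s)=(1-2s_j)/D(s)$, where $D(s)=\sum_i(f_i+(1-2f_i)s_i)>0$. The mixed derivative of $1/D$ in $s_2,\dots,s_m$ has constant nonzero sign on $[0,1]^m$. Hence $c_1$ has degree $m-1$ on $s_1=0$, and the rank is at least $m$.* □

**Theorem 13** *Let $p_1,\dots,p_K\in\mathbb Q[t_1,\dots,t_d]$ with $p_K=0$. There are a rational lattice-free polytope $Q$ and an injective rational affine map $t\mapsto f(t)$ from $[\frac14,\frac34]^d$ into $\operatorname{int}(Q)$ such that, for every rational $t$ in this box,*
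$$\operatorname{rk}(Q,f(t))=\min\{k:p_k(t)=0\}.$$

**Proof:** *Step 1: a linear space that evaluates the polynomials.* Let $D\ge1$ bound the degrees of the $p_k$. Consider words $a$ of length at most $D$ in the letters $1,\dots,d$, and let $t^a$ be the corresponding monomial. Write $p_k=\sum_ap_{k,a}t^a$. A *type* is a pair $(k,a)$ with $a$ nonempty. We write $ai$ for the word $a$ followed by the letter $i$.

Let $\Omega$ be the space of vectors $w$, with an entry $\omega_k$ for each $k$ and entries $\alpha_{k,a},\beta_{k,a}$ for each type, that satisfy
$$\alpha_{k,ai}+\beta_{k,ai}=\beta_{k,a},\qquad\sum_ap_{k,a}\beta_{k,a}=0,\qquad\text{where }\beta_{k,\emptyset}:=\omega_k.$$
Call $w$ *balanced at $t$* if $t_i\alpha_{k,ai}=(1-t_i)\beta_{k,ai}$ for every type $(k,ai)$. By induction on word length, the balanced vectors in $\Omega$ are exactly those with

$$\beta_{k,a}=\omega_kt^a,\qquad\alpha_{k,ai}=\omega_k(1-t_i)t^a,\qquad\omega_kp_k(t)=0. \tag{3}$$

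*Step 2: the polytope.* The coordinates of $\mathbb R^m$ form $K$ groups. Group $k$ consists of:

- $K+2$ *copies* of each type $(k,a)$;
- $k-1$ *selectors*;
- two *markers* $(k,b,+)$ and $(k,b,-)$ for each $b\in\{0,1\}^{k-1}$.

Let $f(t)$ equal $t_i$ in every copy of a type $(k,ai)$, and $\frac12$ in all other coordinates.

For $s\in\{0,1\}^m$, let $s^k$ be its subvector on the selectors of group $k$. For $w\in\Omega$, define
$$\ell_{w,s}(x):=\sum_j\sigma_j\,(1-2s_j)(x_j-s_j),$$
with the slopes
$$\sigma_j=\begin{cases}\alpha_{k,a}&\text{if $j$ is a copy of $(k,a)$ and }s_j=0,\\ \beta_{k,a}&\text{if $j$ is a copy of $(k,a)$ and }s_j=1,\\ \omega_k&\text{if $j$ is a selector of group }k,\\ \omega_k\,(2\pm\mathbf 1[s^k=b])&\text{if }j=(k,b,\pm).\end{cases}$$

For fixed $s$, the gradients of the functions $\ell_{w,s}$, $w\in\Omega$, form a rational subspace. Choose a finite rational set $U_s$ that contains $0$, spans the orthogonal complement of this subspace, and satisfies $\|u\|_\infty\le4^{-D}/(3m)$ for all $u\in U_s$. Let $V_s=\{s\pm u:u\in U_s\}$, let $V$ be the union of these sets, and let $Q=\operatorname{conv}(V)$. Since $Q$ contains the unit cube, $f(t)$ is an interior point.

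*Step 3: upper bound.* Suppose that $p_k(t)=0$. Let $w$ be the balanced vector with $\omega_k=1$ and all other $\omega_{k'}=0$. Its slopes vanish outside group $k$, and lie in $[4^{-D},3]$ inside it. The value $\gamma:=\ell_{w,s}(f(t))$ is positive and independent of $s$, because $w$ is balanced and the two slopes of each pair of markers sum to 4.

Every $\ell_{w,s'}$ is nonnegative on $V$. Indeed, if $s$ agrees with $s'$ on group $k$, then $\ell_{w,s'}=\ell_{w,s}$, which vanishes on $V_s$. Otherwise $\ell_{w,s'}(s)\ge4^{-D}$, and moving from $s$ to a point of $V_s$ changes the value by at most $4^{-D}$.

For $b\in\{0,1\}^{k-1}$, let $G_b:=\min\{\ell_{w,s}:s^k=b\}$. Number the selectors of group $k$ as $1,\dots,k-1$. The minimum separates over the other coordinates. So $G_b$ is the sum of $\sum_{j<k}(1-2b_j)(x_j-b_j)$ and a nonnegative combination of tents. By (R2),
$$\gamma z\le\sum_{j<k}(1-2b_j)(x_j-b_j)\quad\text{on }M^1,\text{ for every }b.$$
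Rule (R3) removes one selector from these inequalities in each further round. Hence $z\le0$ on $M^k$.

Taking $k=K$ shows that every solution of (1) has $z\le0$. An integer point in the interior of $Q$ would give a solution with $z>0$, so $Q$ is lattice-free.

*Step 4: lower bound.* Suppose that $p_k(t)\ne0$ for all $k\le r$, and that $\operatorname{rk}(Q,f(t))\le r$. Then $1\le r<K$. Take $c_j$ and $\ell_s$ from Proposition 11. The gradient of $\ell_s$ is orthogonal to $U_s$, so $\ell_s=\ell_{w(s),s}$ for some $w(s)\in\Omega$.

Restrict $s$ to the subcube $C$ in which all markers are 0, the first copy of each type is 0, and the second copy is 1. On $C$, the entries $\alpha_{k,a}(s)$ and $-\beta_{k,a}(s)$ of $w(s)$ are the functions $c_j$ of the first and second copy. Also
$$c_{(k,b,+)}+c_{(k,b,-)}=4\omega_k(s),\qquad c_{(k,b,+)}-c_{(k,b,-)}=2\omega_k(s)\mathbf 1[s^k=b].$$
By property 2, all these functions have degree at most $r-1$ on $C$.

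A nonzero function that vanishes unless $s^k=b$ has degree at least $k-1$. Therefore $\omega_k(s)=0$ on $C$ for every $k>r$. Thus $w(s)$ lies in the subspace
$$\Omega':=\{w\in\Omega:\omega_k=0\text{ for all }k>r\}.$$
By (3), the only vector of $\Omega'$ that is balanced at $t$ is $0$.

Let $n(s)$ record, for each type, how many of its $K$ free copies equal 1. Then $\ell_{w,s}(f(t))=A_w(n(s))$, where $A_w(n)$ is linear in $w$ and affine in $n$. The coefficient of $n_{k,ai}$ is $(1-t_i)\beta_{k,ai}-t_i\alpha_{k,ai}$, so $A_w$ is constant only if $w$ is balanced. Hence the linear space $\{A_w:w\in\Omega'\}$ of affine functions contains no nonzero constant. Its members therefore have a common real zero $n^*$.

Average $w(s)$ over all $s\in C$ with $n(s)=n$. The average of a multilinear monomial is a polynomial in $n$ of no larger degree. Working in a basis of $\Omega'$, we obtain a polynomial map $\bar w(n)$ of degree at most $r-1$ with values in $\Omega'$.

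The polynomial $A_{\bar w(n)}(n)$ has degree at most $r<K$. By property 1, it equals 1 whenever all entries of $n$ lie in $\{0,\dots,K\}$. So it is identically 1. But it vanishes at $n^*$, a contradiction. □

**Corollary 14** *For any positive integers $k_1,\dots,k_n$, there are a rational lattice-free simplex $Q$ and equally spaced collinear rational points $f^1,\dots,f^n$ in its interior with $\operatorname{rk}(Q,f^i)=k_i$ for all $i$.*

**Proof:** Take equally spaced rational numbers $t^1,\dots,t^n\in[\frac14,\frac34]$. Let $K=\max_ik_i$, and apply Theorem 13 with $p_k(t)=\prod_{i:k_i=k}(t-t^i)$ for $k<K$. Choose positive rational convex multipliers for $f(t^1)$ and $f(t^n)$, and interpolate them linearly for the other points. Then apply Proposition 9 with one sufficiently large $N$. □

### 2.4 Undecidability

We now let $f$ range over the whole interior. Consider a finite system of equations with integer coefficients, each of the form

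$$\sum_{i,j=0}^dc_{ij}n_in_j=0,\qquad\text{where }n_0=1\text{ and }n_1,\dots,n_d\in\mathbb Z_+. \tag{4}$$

Any Diophantine equation over $\mathbb Z_+$ can be put in this form by introducing unknowns for products.

**Theorem 15** *From a system (4) one can compute a rational lattice-free simplex $Q$ and affine functions $t_1,\dots,t_d$ with the following properties. The coordinate $x_0$ is positive on $\operatorname{int}(Q)$, every rank $\operatorname{rk}(Q,f)$ is finite, and*
$$\left\{\left(\frac{t_1(f)}{f_0},\dots,\frac{t_d(f)}{f_0}\right):\ f\in\operatorname{int}(Q)\text{ rational},\ \operatorname{rk}(Q,f)=1\right\}$$
*is exactly the solution set of (4). The dimension of $Q$ can be any integer above a bound that depends only on $d$ and the number of equations.*

We construct a pyramid with its base in $x_0=0$, and lift it to a simplex at the end. The construction uses three mechanisms.

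- Integer points in the base confine the useful splits to the form $x_j+\nu x_0$ with $\nu\in\mathbb Z$. Forcing such a split to have peak $\frac12$ makes $(\frac12-f_j)/f_0$ an integer.
- One slope of a weighted tent is the product of its weight and its peak. Linear equations between slopes can therefore multiply coordinates of $f$.
- The apex limits the weight of splits with $\nu\ne0$. This makes the products accurate enough to test equations between integers.

**Proof:** Choose an integer $\Gamma\ge1$ that bounds $\sum_{i,j}|c_{ij}|$ in every equation, and put $\delta=1/(20\Gamma)$.

*Step 1: coordinates and splits.* There are two single coordinates $x_0$ and $x_*$. There are also *blocks* $B_i$ and $B_{ij}$ for $0\le i,j\le d$. Each block $B$ has four *main* coordinates $x_{B,1},\dots,x_{B,4}$, and twelve *auxiliary* coordinates $x_{B,gh}$, one for each ordered pair $g\ne h$ in $\{1,2,3,4\}$. We omit $B$ when it is clear. We work in the affine space

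$$x_{B,1}+x_{B,2}+x_{B,3}+x_{B,4}=\begin{cases}2+x_0&\text{if }B=B_0,\\2&\text{otherwise.}\end{cases} \tag{5}$$

Eliminating each $x_{B,4}$ identifies this space with some $\mathbb R^m$, and its integer points with $\mathbb Z^m$. Put $t_i(x):=x_{B_i,1}+x_{B_i,2}-1$ for $0\le i\le d$.

Let $X$ be the set of 0-1 points of (5) with $x_0=0$. It affinely spans the hyperplane $x_0=0$. We claim that an affine function with values in $\{0,1\}$ on $X$ agrees on $X$ with $0$, $1$, $x_j$ or $1-x_j$ for some coordinate $j$.

Indeed, $X$ is a product of two-point sets and of six-point sets $\{s\in\{0,1\}^4:\sum_gs_g=2\}$. An affine function is a sum of functions of the factors. The lengths of their ranges add, so at most one of them is nonconstant. A six-point factor consists of three antipodal pairs, and a nonconstant 0-1 affine function takes both values on each pair. There are at most eight such functions, and $x_g$ and $1-x_g$ supply eight. This proves the claim.

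Up to replacing $\pi$ by $1-\pi$, a split with values in $\{0,1\}$ on $X$ is therefore

$$\nu x_0\qquad\text{or}\qquad x_j+\nu x_0\quad(j\ne0),\qquad\text{with }\nu\in\mathbb Z. \tag{6}$$

Consider a combination $G$ of tents in which $x_j+\nu x_0$ has weight $\mu_{j,\nu}\ge0$. The peak of this split is $f_j+\nu f_0$. Put
$$\mu_j:=\sum_\nu\mu_{j,\nu},\qquad\beta_j:=\sum_\nu\mu_{j,\nu}(f_j+\nu f_0),\qquad\alpha_j:=\mu_j-\beta_j.$$
If $\mu_j>0$, then $\alpha_j>0$ and $\beta_j>0$. At $p\in X$, the derivative of $G$ in a direction $w$ with $w_0=0$ is

$$\sum_{j\ne0:\ p_j=0}\alpha_jw_j-\sum_{j:\ p_j=1}\beta_jw_j. \tag{7}$$

*Step 2: the pyramid.* The list $V$ has four parts.

**(V1)** All points of $X$.

**(V2)** For each block and each ordered pair $g\ne h$, choose $p\in X$ with $p_g=0$, $p_h=1$ and $p_{gh}=0$. Include the two points $p\pm\varepsilon(e_g-e_h-e_{gh})$, where $\varepsilon=\frac12$ if $\{g,h\}=\{3,4\}$, and $\varepsilon=\frac14$ otherwise.

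By Proposition 7 and (7), the points (V1) and (V2) force the following on every certificate. The splits of main coordinates have peaks in $[\frac14,\frac34]$. Those of the main coordinates 3 and 4 have peak exactly $\frac12$. In every block,

$$\alpha_{gh}=\alpha_g+\beta_h\quad(g\ne h),\qquad\alpha_3=\beta_3. \tag{8}$$

Under (8), every main $\alpha_g$, $\beta_g$ and $\mu_g$ is a fixed linear combination of the auxiliary values $\alpha_{gh}$:

$$2\alpha_3=\alpha_{31}+\alpha_{23}-\alpha_{21},\qquad\alpha_g=\alpha_{g3}-\alpha_3,\qquad\beta_g=\alpha_{3g}-\alpha_3\quad(g\ne3). \tag{9}$$

Define
$$\omega:=\mu_{B_0,1},\qquad T_i:=\beta_{B_i,1}+\beta_{B_i,2}-\omega,\qquad P_{ij}:=\beta_{B_{ij},2}-\tfrac12T_j.$$
We impose the following homogeneous linear equations:

$$\begin{aligned}
(\mu_1,\mu_2,\mu_3,\mu_4)&=(\omega,\omega,\omega,\omega)&&\text{in }B_0,\\
(\mu_1,\mu_2,\mu_3,\mu_4)&=(\omega,\omega,P_{00},\omega)&&\text{in }B_i,\ i\ge1,\\
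(\mu_1,\mu_2,\mu_3,\mu_4)&=(\omega,T_j,\omega,\omega),\quad\beta_1=\tfrac12\omega-T_i&&\text{in }B_{ij},\\
\alpha_*&=\delta T_0,\\
\textstyle\sum_{i,j}c_{ij}P_{ij}&=0&&\text{for each equation of (4).}
\end{aligned} \tag{10}$$

**(V3)** Fix $p^0\in X$ in which $x_*$ and all auxiliary coordinates are 0. Use (9) to write each equation of (10) as $\sum_jw_j\alpha_j=0$, with $w$ supported on these coordinates and scaled so that $\|w\|_\infty\le\frac14$. Include the two points $p^0\pm w$.

**(V4)** The apex $q$. It has $q_0=2$ and $q_*=\frac12$. Its main coordinates are $(1,1,1,1)$ in $B_0$ and $(1,1,0,0)$ in all other blocks. Its auxiliary coordinates are 0.

Let $Q=\operatorname{conv}(V)$. On the base of this pyramid, $-\frac14\le x_*\le1$. Hence $\frac18\le x_*\le\frac34$ on the section $x_0=1$. The apex is not an integer point either. So all integer points of $Q$ lie in the base, and $Q$ is lattice-free.

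*Step 3: a point of rank one gives a solution.* Let $G$ be a certificate for $(Q,f)$. By (V1) and Proposition 7, its splits have the form (6). A split $\nu x_0$ must have $\nu\ge1$, since its peak is positive. Its tent vanishes on the base and is negative at $q$. Such tents cannot be the only terms of $G$, and we delete them. By (V2) and (V3), equations (8) and (10) hold.

Suppose that $\omega=0$. Then (10) gives first $T_i=0$ and then $P_{ij}=0$, for all $i,j$. So all main weights vanish, and $\alpha_*=0$. By (8), all auxiliary weights vanish too, and $G$ has no terms. This is impossible, so we may scale $G$ to have $\omega=1$. The bounds on the peaks then give $|T_i|\le\frac12$.

Now evaluate $G$ at the apex. For a main coordinate $j$, the number $q_j+2\nu$ is at distance at least $|\nu|$ from $[0,1]$, and it is 0 or 1 when $\nu=0$. So the corresponding tent is at most $-|\nu|/4$ at $q$. The auxiliary tents are nonpositive at $q$. The tents of $x_*+\nu x_0$ contribute at most $\alpha_*/2$ in total. Since $G(q)\ge0$,

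$$\sum_{j\text{ main}}\sum_\nu\mu_{j,\nu}|\nu|\le2\alpha_*=2\delta T_0\le\delta. \tag{11}$$

Consequently,

$$\sum_{j\text{ main}}|\beta_j-\mu_jf_j|\le E,\qquad\text{where }E:=2\delta f_0T_0\le\delta f_0. \tag{12}$$

Let $j$ be a main coordinate 3 or 4. Its splits have peak $\frac12$, and $f_0>0$, so at most one value of $\nu$ occurs. If $\mu_j=1$, then (11) forces $\nu=0$, and hence $f_j=\frac12$. With (5), this gives
$$t_0(f)=f_0,\qquad f_{B_{ij},1}+f_{B_{ij},2}=1.$$

Write $t_i$ for $t_i(f)$. By (12), $|T_i-t_i|\le E$. For $i=0$ this yields $f_0\le\frac12+\delta f_0$ and $T_0\le2f_0$. Therefore
$$f_0\le1,\qquad E\le4\delta f_0^2\le\tfrac12.$$

In block $B_{ij}$, inequality (12) gives $|f_2-\frac12-T_i|=|\beta_1-f_1|\le E$ and $|\beta_2-T_jf_2|\le E$. Hence
$$|P_{ij}-T_iT_j|=\left|(\beta_2-T_jf_2)+T_j\left(f_2-\tfrac12-T_i\right)\right|\le\tfrac32E.$$
Also $|T_iT_j-t_it_j|\le(|T_i|+|t_j|)E\le\frac32E$. Together,

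$$|P_{ij}-t_it_j|\le3E\le12\delta f_0^2<f_0^2/\Gamma. \tag{13}$$

In particular $P_{00}>0$. So for each $i\ge1$, some split $x_{B_i,3}+n_ix_0$ with $n_i\in\mathbb Z$ occurs in $G$. Its peak is $\frac12$, and $f_{B_i,4}=\frac12$. By (5), $t_i=n_if_0$. Since $T_i=\mu_{B_{0i},2}\ge0$ and $E<f_0$, we have $n_i\ge0$.

Finally, for each equation of (4), (10) and (13) give
$$f_0^2\,\Big|\sum_{i,j}c_{ij}n_in_j\Big|=\Big|\sum_{i,j}c_{ij}(t_it_j-P_{ij})\Big|<f_0^2.$$
The sum on the left is an integer, so it is zero.

*Step 4: a solution gives a point of rank one.* Let $n$ solve (4), and let $u>0$ be a small rational number. Put $f_0=u$, and let the main coordinates of $f$ be
$$\begin{aligned}&\left(\tfrac12+u,\ \tfrac12,\ \tfrac12,\ \tfrac12\right)&&\text{in }B_0,\\ &\left(\tfrac12+n_iu,\ \tfrac12,\ \tfrac12-n_iu,\ \tfrac12\right)&&\text{in }B_i,\ i\ge1,\\ &\left(\tfrac12-n_iu,\ \tfrac12+n_iu,\ \tfrac12,\ \tfrac12\right)&&\text{in }B_{ij}.\end{aligned}$$
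Let all other coordinates be $\frac12$. Then (5) holds and $t_i(f)/f_0=n_i$.

Write $f=\frac u2q+(1-\frac u2)f'$. The point $f'$ lies in $x_0=0$ and tends to the barycentre of $X$ as $u\to0$. So $f\in\operatorname{int}(Q)$ for small $u$.

For every coordinate $j\ne0$ use the split $x_j$, except that $x_{B_i,3}$ is replaced by $x_{B_i,3}+n_ix_0$ when $i\ge1$. Give the main splits the weights listed in (10), with
$$\omega=1,\qquad T_i=n_iu,\qquad P_{ij}=n_in_ju^2.$$
These values agree with the definitions of $T_i$ and $P_{ij}$. Give $x_{gh}$ the weight $2(\alpha_g+\beta_h)$, and give $x_*$ the weight $2\delta u$. Omit terms of weight zero. The resulting sum $G$ satisfies (8) and (10).

For small $u$, the peaks of the main coordinates 1 and 2 lie in $[\frac14,\frac34]$. All other peaks equal $\frac12$. So $G$ is affine on each segment in (V2) and (V3). It vanishes on $X$, and by (7) its derivative along each of these segments is zero. Thus $G$ vanishes at all points (V1)–(V3). At the apex,
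$$G(q)\ge\tfrac12\delta u-u^2\sum_{i\ge1}n_i,$$
which is nonnegative for small $u$. Hence $G$ is a certificate.

*Step 5: passing to a simplex.* Proposition 9 gives equality of ranks only one point at a time, so we need a uniform argument. The affine basis $V^\circ$ must contain $q$. Every $v\notin V^\circ$ is an affine combination $\sum_b\lambda_{vb}b$ of the points $b\in V^\circ\setminus\{q\}$. Choose an even integer
$$N>2+2\max_v\sum_b|\lambda_{vb}|.$$

Let $G$ be a certificate for $Q_N$ at any rational interior point, and let $\pi$ be a split occurring in $G$. Each $v\ne q$ belongs to a pair $p\pm w$ in $V$ with $p\in X$, where $w=0$ for (V1). As $N$ is even, the midpoint of the lifted pair is an integer point. Proposition 7 then gives $|\pi(\hat v)|\le2$.

If $a'_v$ is the coefficient of $x'_v$ in $\pi$, then
$$N|a'_v|=\Big|\pi(\hat v)-\sum_b\lambda_{vb}\pi(\hat b)\Big|<N.$$
So $a'_v=0$ for all $v$, and $G$ is a certificate for $Q$ at the projected point. Conversely, by Proposition 9, every point of rank one in $Q$ lifts to a point of rank one in $Q_N$. Thus Steps 3 and 4 hold for $Q_N$.

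All integer points of $Q_N$ lie in its facet $x_0=0$, so all its ranks are finite by Theorem 3. Its dimension $|V|-1$ depends only on $d$ and the number of equations. Repeating a point of $X$ in the list $V$ raises the dimension by one. So $Q_N$ is the required simplex. □

By the theorem of Davis, Putnam, Robinson and Matiyasevich [15], every recursively enumerable set $A\subseteq\mathbb Z_+$ is the set of values of $n_1$ in the solutions of some system (4).

**Corollary 16**

1. *For every recursively enumerable $A\subseteq\mathbb Z_+$, there are a rational lattice-free simplex and a quotient of two affine functions whose set of values at the fractional points of split rank one is exactly $A$.*
2. *There is an $m^*$ such that, for every fixed $m\ge m^*$, no algorithm decides whether a given rational lattice-free simplex $Q\subset\mathbb R^m$ has $\rho(Q)=1$. This holds even if all ranks $\operatorname{rk}(Q,f)$ are promised to be finite.*

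**Proof:** Part 1 is Theorem 15 with the quotient $t_1/x_0$. For part 2, fix a system for a set $A$ that is recursively enumerable but not decidable. Given $a\in\mathbb Z_+$, add the equation $n_1n_0-an_0n_0=0$. The numbers of unknowns and equations do not depend on $a$. So for every large fixed $m$, Theorem 15 computes a simplex $Q\subset\mathbb R^m$ with $\rho(Q)=1$ if and only if $a\in A$. □

## 3 Discussion

The pair $(Q,f)$ determines the split rank, and $Q$ alone determines whether it is finite. The finite values, however, can follow any prescribed finite pattern along a line, and their minimum cannot be computed from $Q$. Bounds such as Theorem 2 can still be improved. But every algorithm that computes a lower bound from the simplex alone, valid for all $f$, must return only the trivial bound on some simplex all of whose cuts have rank at least 2.

The dependence on $f$ comes entirely from points that satisfy the cut strictly. To see this, take two fractional points and write $f=\theta f'+\sum_v\lambda_vv$ as a convex combination with $\theta>0$. The affine map $y\mapsto y+z\lambda$ preserves $x$ and multiplies $z$ by $\theta$. It sends the part $z\ge0$ of the first relaxation into the same part of the second. As in Proposition 4, the rank of (2) relative to $M^0\cap\{z\ge0\}$ is therefore a function of $Q$ alone. Dey's question thus has a positive answer once the reverse of the cut is added as an objective cutoff.

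Several questions remain open. We made no attempt to minimize $m^*$, and we do not know whether $\rho$ is computable in small dimensions. Corollary 16 separates only rank 1 from rank at least 2, so it does not exclude computing $\rho$ up to an additive constant. It also says nothing about maximal lattice-free simplices. Finally, we do not know whether the best upper bound that uses only $Q$, namely $\sup_f\operatorname{rk}(Q,f)$, is computable.
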